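\documentclass[conference]{IEEEtran}
\usepackage{cite, mathtools, amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\EE{\mathbb E}

\begin{document}

\title{Pessimistic Estimation Beyond Spanning Trees:\\
A Reverse Sidorenko Inequality at Large Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\boldmath
Pessimistic estimators bound the size of a join by applying Shannon-type
inequalities to the entropies of individual tables. Lin and Wang tightened
them with statistics suggested by Sidorenko's conjecture and asked whether
tighter statistics exist. On regular binary tables, however, no statistic
used in this way can credit more than a spanning tree of the query.

We prove an entropy inequality that credits every table. It yields a
reverse Sidorenko inequality: if the query graph has girth at least $2m$,
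the selectivity of the join is at most $\prod_{uv}\|R_{uv}\|^{1-1/m}$, where
$\|R_{uv}\|$ is a hypercontractive norm with exponent $1/(\deg u+\deg v)$.
This holds for all tables and has no error term. When each norm equals the
density of its table, the textbook independence estimate, raised to the
power $1-1/m$, is therefore a guaranteed upper bound. The numerator $1$ in
the exponent cannot be increased in general, although the best exponent for
regular queries remains open. The inequality extends to tables of any arity.

For every simple query graph, short cycles included, a second inequality
attains at least $0.567$ of the best logarithmic selectivity bound available
to any relabeling-invariant, submultiplicative estimator. For the earlier
framework this fraction can be arbitrarily small.
\end{abstract}

\section{Introduction}

A join query $Q$ has a set $V$ of variables and a family $E$ of subsets of
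$V$ that covers $V$. Each variable $v$ has a finite domain $A_v$, and each
$e\in E$ has a nonempty table $R_e\subseteq\prod_{v\in e}A_v$. The join
consists of the tuples whose projection onto every $e$ lies in $R_e$. Its
\emph{selectivity} and the \emph{density} of a table are
\[
  t(Q)\coloneqq\frac{\text{join size}}{\prod_{v\in V}|A_v|},
  \qquad p_e\coloneqq\frac{|R_e|}{\prod_{v\in e}|A_v|}.
\]
Let $\Delta_v$ be the number of tables containing $v$. We call $Q$ a
\emph{graph query} if $(V,E)$ is a simple graph. If all its tables are the
edge set of one graph $G$, then $t(Q)$ is the homomorphism density of
$(V,E)$ in $G$.

An optimizer has two kinds of estimates of $t(Q)$. The textbook estimate
\begin{equation}
  \prod_{e\in E}p_e \label{textbook}
\end{equation}
treats the tables as independent filters and carries no guarantee. A
\emph{pessimistic} estimate is a guaranteed upper bound, but on cyclic
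queries it is usually far larger than \eqref{textbook}. We ask which
statistics of individual tables force the two to be close.

\subsection{Past Works}

Abo Khamis, Nakos, Olteanu, and Suciu \cite{ANOS}, extending the AGM bound
\cite{AGM}, maximize the entropy of a row of the join by a linear program.
Its constraints are the Shannon-type inequalities together with inequalities
on $H(X)$, $H(Y)$, and $H(X,Y)$ that hold for every random row $(X,Y)$ of a
table. They obtain the latter by counting stars. Lin and Wang count bi-stars
\cite{LW1} and then caterpillars \cite{LW2}.

This line of improvement has a ceiling. Take a graph query whose domains
have size $N$ and whose tables are $pN$-regular. For nonempty
$S\subseteq V$, put
\[ h(S)\coloneqq\ln(1/p)+|S|\ln(pN). \]
This function satisfies the Shannon-type inequalities. On each table it
agrees with the entropies of a uniform row, so it also satisfies every valid
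constraint on those entropies. Hence the program cannot bound $t(Q)$ by less
than
\begin{equation}
  e^{h(V)}/N^{|V|}=p^{|V|-1}, \label{ceiling}
\end{equation}
whatever statistics it uses. In contrast, \eqref{textbook} is $p^{|E|}$.

Sidorenko's inequality compares $t(Q)$ with \eqref{textbook} from below. It
holds for many bipartite graphs \cite{Sze}, and it has operator-norm
forms \cite{LLLZ}. A counterexample to the full conjecture has been
announced \cite{OAI}; nothing here depends on its status.

The closest upper bound is the reverse Sidorenko inequality of Sah, Sawhney,
Stoner, and Zhao \cite{SSSZ}, which extends \cite{GT}. For triangle-free
graph queries it reads
\begin{equation}
  t(Q)\le\prod_{uv\in E}
  t(K_{\Delta_v,\Delta_u},R_{uv})^{1/(\Delta_u\Delta_v)}, \label{sssz}
\end{equation}
where $t(K_{a,b},R)$ is the density of bicliques in $R$. This bound does not
improve as the girth grows. Sparse counting lemmas do reach
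\eqref{textbook}, but under strong hypotheses: a normalized second
eigenvalue that is polynomially small in $p$ \cite{CFZ}, or no
constant-factor density increase on large rectangles \cite{FHHK}. Galanis,
\v Stefankovi\v c, and Vigoda \cite{GSV} showed that a hypercontractive norm
gives the growth rate of $t(Q)$ when the table is fixed and $Q$ is a large
\emph{random} regular bipartite graph. Databases need the opposite regime,
in which the query is given and the tables are arbitrarily large.

\subsection{This Work's New Contribution}

For a table $R$ with columns $A_1,\dots,A_k$ and exponents
$\alpha\in[0,1]^k$, we use the statistic
\begin{equation}
  \|R\|_\alpha\coloneqq\max_{\nu_1,\dots,\nu_k}\sum_{a\in R}
  \prod_{j=1}^k\frac{\nu_j(a_j)^{1-\alpha_j}}{|A_j|^{\alpha_j}}. \label{norm}
\end{equation}
Here $\nu_j$ ranges over pmfs on $A_j$, and $0^0=1$. A scalar subscript
means that all exponents are equal. This is the norm of $R$ as a multilinear
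form on the spaces $L^{1/(1-\alpha_j)}$ of the uniform measures. It lies
between the density of $R$ and $1$.

\begin{theorem}[main]\label{thm:main}
Let $m\ge2$ be an integer. Every graph query of girth at least $2m$
satisfies
\begin{equation}
  t(Q)\le\prod_{uv\in E}\|R_{uv}\|_{1/(\Delta_u+\Delta_v)}^{\,1-1/m}.
  \label{main}
\end{equation}
\end{theorem}

If the norms equal the densities, the right-hand side is \eqref{textbook}
to the power $1-1/m$. The hypothesis can also be read from vertex sets.
Suppose that $G$ has $N$ vertices, and that between any sets $S$ and $S'$ it
has at most
\[ pN^2\bigl(|S||S'|/N^2\bigr)^{1-1/(2\Delta)} \]
ordered edges. Then, by Lemmas~\ref{lem:sets} and~\ref{lem:dual}, every
graph $(V,E)$ of maximum degree at most $\Delta$ and girth at least $2m$ has
homomorphism density at most $(1+\ln N)^{|V|/2}p^{(1-1/m)|E|}$ in $G$.
Small sets are allowed to be polynomially denser than $p$.

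Theorem~\ref{thm:main} is a case of Theorem~\ref{thm:general}, an inequality
for arbitrary finite random variables and tables of any arity.

Short cycles cost only a constant factor in the exponent. For $0<c\le1$, let
\[
  B(c)\coloneqq\min_\alpha\prod_{e\in E}\|R_e\|_{\alpha_e},
  \qquad\gamma(c)\coloneqq\frac{2c-1+e^{-2c}}{2c^2}.
\]
The minimum is over $\alpha_e=(\alpha_{e,v})_{v\in e}\ge0$ with
$\sum_{e\ni v}\alpha_{e,v}\le c$ for all $v$. Note that $\gamma(1)>0.567$
and $\gamma(c)\ge1-2c/3$.

\begin{theorem}\label{thm:all}
Every graph query satisfies $t(Q)\le B(c)^{\gamma(c)}$.
\end{theorem}

To say how tight these bounds are, call it a \emph{relabeling} when the
values in each column of each table are permuted, separately for every table
and column. Let $Q^{\otimes k}$ be $Q$ with each table replaced by its
$k$-fold Cartesian power, on the domains $A_v^k$. An \emph{admissible
estimator} is an upper bound $b(Q)\ge t(Q)$ that is invariant under
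relabeling and satisfies $b(Q^{\otimes k})\le b(Q)^k$. The bounds of
\cite{AGM,ANOS,LW1,LW2}, the bound \eqref{sssz}, and our bounds are all
admissible.

\begin{theorem}\label{thm:tight}
(a) For every $c>1$ there is $\theta<1$ such that graph queries of
arbitrarily large girth satisfy
\[ t(Q)>\prod_{uv\in E}\|R_{uv}\|_{c/(\Delta_u+\Delta_v)}^{\,\theta}. \]
(b) Every admissible estimator satisfies $b(Q)\ge B(1)$.
\end{theorem}

So, for every graph query, the best admissible estimate lies between $B(1)$
and $B(1)^{0.567}$. We do not study the cost of computing \eqref{norm}; see
\cite{BV,HT} for that problem.

Section~\ref{sec:frame} sets up the information measures, and
Section~\ref{sec:norm} connects them to \eqref{norm}.
Section~\ref{sec:short} treats all graph queries. Section~\ref{sec:long}
proves the main inequality. Section~\ref{sec:ex} gives examples.

\section{The Information-Theoretical Framework}\label{sec:frame}

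All random variables take finitely many values. Write $X_S=(X_v)_{v\in S}$.
The \emph{total correlation} and the \emph{deficit} are
\begin{align*}
  C(X_S)&\coloneqq\sum_{v\in S}H(X_v)-H(X_S),\\
  D_v&\coloneqq\ln|A_v|-H(X_v).
\end{align*}
For a pair, $C$ is the mutual information. The conditional version
$C(X_S|U)$ conditions every entropy on $U$. If $X_V$ is a uniform row of a
nonempty join, then
\begin{equation}
  -\ln t(Q)=C(X_V)+\sum_vD_v. \label{sel}
\end{equation}
We therefore need lower bounds on $C(X_V)$.

\subsection{Acyclic Families}

The \emph{incidence graph} links each table to its variables. A cycle of
length $\ell$ is a cycle of this graph through $\ell$ tables. A family
without cycles is \emph{acyclic}. The next inequality goes back to Chow and
Liu \cite{CL}.

\begin{lemma}\label{lem:tree}
If $T$ is an acyclic family of subsets of $S$, then
$C(X_S|U)\ge\sum_{e\in T}C(X_e|U)$ for every $U$.
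\end{lemma}

\begin{IEEEproof}
Order $T$ so that each $e$ meets the union $W$ of its predecessors in at
most one variable. Submodularity gives
$C(X_{W\cup e}|U)\ge C(X_W|U)+C(X_e|U)$. Adding the remaining variables of
$S$ cannot decrease $C$.
\end{IEEEproof}

\subsection{Discounted Correlation}

Lemma~\ref{lem:tree} fails on cyclic families, because one common cause can
explain the correlation in many tables. We discount such causes by defining
\begin{equation}
  J_e\coloneqq\inf_U\Bigl(C(X_e|U)
  +\sum_{v\in e}\alpha_{e,v}I(X_v;U)\Bigr). \label{J}
\end{equation}
The infimum is over all $U$ jointly distributed with $X_e$. Thus $J_e$
depends only on $\alpha_e$ and the law of $X_e$, and $0\le J_e\le C(X_e)$.

Expressions of this form are familiar from the Gray--Wyner region \cite{BG}.
For a pair, Nair \cite{Nair} showed that $J_e=C(X_e)$ is equivalent to
hypercontractivity in the sense of Ahlswede and G\'acs \cite{AG}. Our
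contribution is to show that the $J_e$ of different tables nearly add up.

\section{Measuring Dense Spots}\label{sec:norm}

The first two lemmas of this section are standard, and we include proofs for
completeness.

\subsection{The Combinatorial Interpretation}

For nonempty $S_j\subseteq A_j$, let $p(S)$ be the density of $R$ in the box
$\prod_jS_j$. Put
\[ \rho\coloneqq\max_S\;p(S)\prod_j\bigl(|S_j|/|A_j|\bigr)^{\alpha_j}. \]
This is the density of the densest box after a penalty for being small.

\begin{lemma}\label{lem:sets}
$\rho\le\|R\|_\alpha\le\rho\prod_j(1+\ln|A_j|)^{\alpha_j}$.
\end{lemma}

\begin{IEEEproof}
For the lower bound, let $\nu_j$ be uniform on $S_j$. For the upper bound,
sort the values of $\nu_j^{1-\alpha_j}$ as $f_1\ge f_2\ge\cdots$, followed
by $0$. This function is the sum over $i$ of $f_i-f_{i+1}$ times the
indicator of its $i$ largest entries. By multilinearity, the sum in
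\eqref{norm} is at most $\rho$ times the product over $j$ of
\[
  \sum_i(f_i-f_{i+1})\,i^{1-\alpha_j}\le\sum_if_i\,i^{-\alpha_j}
  \le\Bigl(\sum_{i\le|A_j|}\frac1i\Bigr)^{\alpha_j}.
\]
The two steps are summation by parts and H\"older's inequality.
\end{IEEEproof}

\subsection{From Dense Spots to Local Entropy}

The following is Brascamp--Lieb duality \cite{CC}.

\begin{lemma}\label{lem:dual}
With $X$ ranging over all random rows of $R$,
\begin{equation}
  -\ln\|R\|_\alpha=\min_X\Bigl(C(X)+\sum_j\alpha_jD_j\Bigr). \label{dual}
\end{equation}
Consequently $\|R\|_\alpha$ is at most $1$ and is nonincreasing in $\alpha$.
Moreover, $\|R^{\otimes k}\|_\alpha\le\|R\|_\alpha^k$.
\end{lemma}

\begin{IEEEproof}
By the Gibbs variational principle, the logarithm of
$\sum_{a\in R}\prod_j\nu_j(a_j)^{1-\alpha_j}$ is
\[ \max_X\Bigl(H(X)+\sum_j(1-\alpha_j)\EE\ln\nu_j(X_j)\Bigr). \]
For fixed $X$, the best $\nu_j$ is the law of $X_j$. The expression then
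becomes $H(X)-\sum_j(1-\alpha_j)H(X_j)$, which gives \eqref{dual}. For a row
$(X,Y)$ of a product of two tables, apply $H(X,Y)=H(X)+H(Y|X)$ and
$H(X_j,Y_j)\ge H(X_j)+H(Y_j|X)$ to this expression. The last claim follows.
\end{IEEEproof}

For binary tables, the caterpillar inequalities of \cite{LW2} bound the
expression in \eqref{dual} when $\alpha_1+\alpha_2>1$. We mainly use
$\alpha_1+\alpha_2<1$. We also use that \eqref{dual} survives conditioning,
as Dinh et al.\ \cite{Dinh} do for the spectral norm.

\begin{lemma}[transfer]\label{lem:transfer}
Suppose that $\sum_{e\ni v}\alpha_{e,v}\le1$ for all $v$, and let
$\gamma_e\in[0,1]$. If $C(X_V)\ge\sum_e\gamma_eJ_e$ holds for all $X_V$,
then $t(Q)\le\prod_e\|R_e\|_{\alpha_e}^{\gamma_e}$.
\end{lemma}

\begin{IEEEproof}
We may assume that the join is nonempty. Let $X_V$ be a uniform row of it.
Given any value of any $U$, the vector $X_e$ is still a random row of $R_e$.
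Apply \eqref{dual} and average over $U$. Since
$\ln|A_v|-H(X_v|U)=D_v+I(X_v;U)$, we get
\[ J_e\ge-\ln\|R_e\|_{\alpha_e}-\sum_{v\in e}\alpha_{e,v}D_v. \]
Substitute this into \eqref{sel}. Each $D_v\ge0$ ends up with coefficient
$1-\sum_{e\ni v}\gamma_e\alpha_{e,v}\ge0$ and can be dropped.
\end{IEEEproof}

\section{Counting with Short Cycles}\label{sec:short}

Theorem~\ref{thm:all} follows from Lemma~\ref{lem:transfer} and the next
lemma. Its proof reveals the variables in random order, a device known from
pinning and correlation rounding \cite{Mon,RT} and from percolative entropy
\cite{AP}.

\begin{lemma}\label{lem:reveal}
Let $(V,E)$ be a simple graph, and suppose that
$\sum_{e\ni v}\alpha_{e,v}\le c$ for all $v$. Then every $X_V$ satisfies
$C(X_V)\ge\gamma(c)\sum_eJ_e$.
\end{lemma}

\begin{IEEEproof}
Give the variables independent uniform arrival times in $[0,1]$. Let
$W_\tau$ be the set that arrives before time $\tau$. Put
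\[ y_v(\tau)\coloneqq\EE\,I(X_v;X_{W_\tau\setminus v}),
   \qquad y\coloneqq\sum_vy_v, \]
where $\EE$ averages over the arrival times. The chain rule in the order of
arrival gives $C(X_V)=\int_0^1y(\tau)\,d\tau$. Differentiating with respect
to each inclusion probability gives
\[
  y_v'(\tau)=\sum_{u\ne v}
  \EE\,I\bigl(X_u;X_v\bigm|X_{W_\tau\setminus\{u,v\}}\bigr).
\]
All terms are nonnegative. If $e=uv$ is an edge, take
$U=X_{W_\tau\setminus\{u,v\}}$ in \eqref{J}. This shows that the term is at
least $J_e-\alpha_{e,u}y_u-\alpha_{e,v}y_v$.

Sum over $v$ and write $J=\sum_eJ_e$. Each edge occurs twice, so
$y'\ge2J-2cy$. As $y(0)=0$, it follows that
$y(\tau)\ge(J/c)(1-e^{-2c\tau})$. The integral of this over $[0,1]$ is
$\gamma(c)J$.
\end{IEEEproof}

\section{Counting without Short Cycles}\label{sec:long}

In \cite{LW2,Sze}, conditionally independent copies grow a graph out of one
table. We use such copies to take the query apart. We delete a piece of the
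query and make the branches around it independent given everything far away.
The copying step is that of Zhang and Yeung \cite{ZY}, and deleting one
vertex at a time is the cavity method, as in \cite{DMSS}. What is new is an
averaging over the piece and the radius, which makes all dependence on
far-away variables cancel.

Fix an acyclic family $T\subseteq E$, possibly empty. Call the connected
components of $(V,T)$ \emph{blocks}. Let $Q/T$ be obtained from the
incidence graph by discarding the tables of $T$ and merging each block into
one vertex. A remaining table with two variables in one block counts as a
cycle of length $1$. The \emph{distance} between two blocks is the least
number of tables on a path joining them in $Q/T$.

Throughout this section, $m\ge2$ and $Q/T$ has girth at least $2m$. When
$T$ is empty, the blocks are single variables.

\subsection{Deleting One Block}

For a block $B$ and $1\le r\le m$, let $U_{B,r}$ be the tuple of all $X_u$
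whose block is at distance at least $r$ from $B$, infinite distance
included. For $v\in B$, put
\[ i_{v,r}\coloneqq I(X_v;U_{B,r}). \]
Let $E_{B,1}$ consist of the tables of $T$ inside $B$. For $r\ge2$, let
$E_{B,r}$ consist of all tables that meet $B$. Define
\[
  \delta_{B,r}\coloneqq\sum_{v\in B}i_{v,r}
  +\sum_{e\in E_{B,r}}C(X_e|U_{B,r}).
\]

\begin{lemma}[deletion]\label{lem:delete}
For each $B$ and $r$ there is a random vector $X'$ indexed by $V\setminus B$
such that $X'_e$ has the law of $X_e$ for every table $e$ disjoint from $B$,
and
\[ C(X_V)\ge C(X')+\delta_{B,r}. \]
\end{lemma}

\begin{IEEEproof}
Write $U=U_{B,r}$. If $r=1$, take $X'=U=X_{V\setminus B}$. Then
$C(X_V)-C(X')=\sum_{v\in B}i_{v,1}+C(X_B|U)$, and Lemma~\ref{lem:tree}
finishes this case.

Now let $r\ge2$. Fix a breadth-first search tree of $Q/T$ rooted at $B$.
Every block at distance $1,\dots,r-1$ from $B$ equals or descends from
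exactly one block at distance $1$. This groups these blocks into
\emph{branches}. Let $Z_1,\dots,Z_k$ be the tuples of variables in the
branches, so that $X_V=(X_B,Z_1,\dots,Z_k,U)$.

A table $f$ disjoint from $B$ meets at most one branch. This is clear if
$f\in T$. Otherwise, suppose that $f$ meets blocks in two branches. The tree
path between these blocks uses at most $2r-2$ tables, one of which meets
$B$. It therefore differs from the path through $f$. The two paths contain a
cycle of length at most $2r-1<2m$, a contradiction.

Construct $X'$ by keeping $U$ and drawing $Z_1,\dots,Z_k$ independently from
their conditional laws given $U$. Each pair $(U,Z_j)$ keeps its law. Hence
so does each variable outside $B$ and each table disjoint from $B$. Since
$H(X')=H(U)+\sum_jH(Z_j|U)$,
\begin{align*}
  &C(X_V)-C(X')\\
  &=\sum_{v\in B}H(X_v)+\sum_jH(Z_j|U)-H(X_B,Z_1,\dots,Z_k|U)\\
  &=\sum_{v\in B}i_{v,r}
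    +C\bigl((X_v)_{v\in B},Z_1,\dots,Z_k\bigm|U\bigr).
\end{align*}
In the last term, each $Z_j$ counts as one variable.

There are no cycles of length $1$ or $2$. So each table outside $T$ that
meets $B$ does so in one variable, and each branch meets these tables in
exactly one variable, which belongs to exactly one of them. Replace $Z_j$ by
that variable. By data processing, this does not increase the total
correlation. The family $E_{B,r}$ consists of the tables of $T$ inside $B$
with pendant tables attached, so it is acyclic. Lemma~\ref{lem:tree}
completes the proof.
\end{IEEEproof}

\subsection{From Deletions to the Main Inequality}

Give each block $B$ a weight $w_B>0$. Write $w_v$ for the weight of the
block of $v$, and put
\[
  \kappa_v\coloneqq\sum_{e\ni v,\;e\notin T}\alpha_{e,v}
  \sum_{u\in e\setminus v}\frac{w_u}{w_v}.
\]

\begin{theorem}\label{thm:general}
Let $T$ be acyclic, and let $Q/T$ have girth at least $2m$ with $m\ge2$. Let
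$s>0$ and $\varepsilon\coloneqq1/(1+s+\dots+s^{m-1})$. Suppose that the
exponents $\alpha_{e,v}\ge0$ satisfy
\begin{equation}
  \sum_{e\ni v}\alpha_{e,v}+s\kappa_v\le1\quad\text{for all }v.
  \label{budget}
\end{equation}
Then every random vector $X_V$ satisfies
\begin{equation}
  C(X_V)\ge\sum_{e\in T}J_e+(1-\varepsilon)\sum_{e\notin T}J_e.
  \label{entropic}
\end{equation}
Consequently,
$t(Q)\le\prod_{e\in T}\|R_e\|_{\alpha_e}
\prod_{e\notin T}\|R_e\|_{\alpha_e}^{1-\varepsilon}$.
\end{theorem}

\begin{IEEEproof}
The last claim follows from \eqref{entropic} by Lemma~\ref{lem:transfer}. We
prove \eqref{entropic} by induction on the number of blocks. With no blocks
there is nothing to prove.

Let $\gamma_e=1$ for $e\in T$ and $\gamma_e=1-\varepsilon$ otherwise. It
suffices to find $B$ and $r$ with
\begin{equation}
  \delta_{B,r}\ge\sum_{e\text{ meets }B}\gamma_eJ_e. \label{goal}
\end{equation}
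Indeed, removing $B$ and the tables that meet it preserves the hypotheses.
The vector $X'$ of Lemma~\ref{lem:delete} has the same $J_e$ as $X_V$ on the
remaining tables. So the induction hypothesis for $X'$ and \eqref{goal} give
\eqref{entropic}.

Let $w(e)$ be the total weight of the blocks that $e$ meets. Put
\begin{gather*}
  P\coloneqq\sum_{e\in T}w(e)J_e,\qquad
  P'\coloneqq\sum_{e\notin T}w(e)J_e,\\
  K_r\coloneqq\sum_vw_v\kappa_v\,i_{v,r}.
\end{gather*}

Consider $r\ge2$, a table $e$ meeting $B$, and a variable
$u\in e\setminus B$. The block $B'$ of $u$ is at distance $1$ from $B$. Thus
$U_{B,r}$ is a subtuple of $U_{B',r-1}$, and so
$I(X_u;U_{B,r})\le i_{u,r-1}$. Taking $U=U_{B,r}$ in \eqref{J} gives
\begin{multline}
  C(X_e|U_{B,r})\ge J_e-\sum_{v\in e\cap B}\alpha_{e,v}\,i_{v,r}\\
  -\sum_{u\in e\setminus B}\alpha_{e,u}\,i_{u,r-1}. \label{local}
\end{multline}
For $r=1$ and $e\in E_{B,1}$, the same holds with the last sum empty.

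Insert \eqref{local} into $\sum_Bw_B\delta_{B,r}$. The coefficient of
$i_{v,r}$ is at least $w_v(1-\sum_{e\ni v}\alpha_{e,v})$, which is at least
$sw_v\kappa_v$ by \eqref{budget}. For $r\ge2$ and $e\notin T$, the term
$\alpha_{e,u}i_{u,r-1}$ is subtracted once for each other block that $e$
meets, with the weight of that block. So the coefficient of $i_{u,r-1}$ is
$-w_u\kappa_u$. Therefore
\begin{align*}
  \sum_Bw_B\delta_{B,1}&\ge P+sK_1,\\
  \sum_Bw_B\delta_{B,r}&\ge P+P'+sK_r-K_{r-1}\quad(2\le r\le m).
\end{align*}

Average these $m$ inequalities with weights $\varepsilon s^{r-1}$, which sum
to $1$. The $K$ terms telescope to $\varepsilon s^mK_m\ge0$. We obtain
\begin{align*}
  \sum_Bw_B\sum_{r=1}^m\varepsilon s^{r-1}\delta_{B,r}
  &\ge P+(1-\varepsilon)P'\\
  &=\sum_Bw_B\sum_{e\text{ meets }B}\gamma_eJ_e.
\end{align*}
Hence \eqref{goal} holds for some $B$ and $r$.
\end{IEEEproof}

\subsection{Choosing the Parameters}

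\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Take $T=\varnothing$, $s=1$, and $w_v=\Delta_v$. Then $\varepsilon=1/m$, and
the left-hand side of \eqref{budget} is
\[
  \sum_{u:\,uv\in E}\frac{1+\Delta_u/\Delta_v}{\Delta_u+\Delta_v}
  =\sum_{u:\,uv\in E}\frac1{\Delta_v}=1.
\]
So Theorem~\ref{thm:general} applies.
\end{IEEEproof}

For tables of any arity and girth at least $2m$, take $T=\varnothing$,
$s=1$, and equal weights. This gives
\[
  t(Q)\le\prod_{e\in E}\|R_e\|_{\alpha_e}^{1-1/m}
  \quad\text{with}\quad\alpha_{e,v}=\frac1{|e|\Delta_v}.
\]
With $s>1$ and correspondingly smaller exponents, $\varepsilon$ decays
exponentially in the girth.

Tables in $T$ are charged less in \eqref{budget}, which helps when the query
has small degree or the tables are sparse.

\begin{corollary}\label{cor:regular}
Let $Q$ be a $\Delta$-regular bipartite graph query of girth at least
$4m^2$, where $\Delta\ge3$ and $m\ge2$. Suppose that each table is a
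relabeling of $R$. If $\alpha,\beta\ge0$ and
$2\alpha+2(\Delta-2)\beta\le1$, then
\[ t(Q)\le\bigl(\|R\|_\alpha^{|V|}\,\|R\|_\beta^{|E|-|V|}\bigr)^{1-1/m}. \]
In particular, $t(Q)\le\|R\|_{1/(2\Delta-2)}^{(1-1/m)|E|}$.
\end{corollary}

\begin{IEEEproof}
By K\H onig's theorem, $Q$ has two disjoint perfect matchings. They form
disjoint cycles covering $V$. Cut these cycles into paths with between $m$
and $2m-1$ vertices. This discards at most $|V|/m$ tables, which can only
enlarge the join. Let $T$ consist of the edges of the paths, so that
$|T|\ge(1-1/m)|V|$.

A cycle of length $\ell$ in the quotient lifts to a cycle of length at most
$(2m-1)\ell$ in $Q$. Hence $\ell\ge2m$. Apply Theorem~\ref{thm:general} with
$s=1$, equal weights, exponent $\alpha$ on $T$, and exponent $\beta$ on the
other $|E|-|V|$ tables.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

\subsection{Dense Tables}

Fix $\Delta\ge3$ and $q=4\Delta+1$. Let $R_0$ be the relation $x\ne y$ on a
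set of size $q$. We claim that $\|R_0\|_{1/(2\Delta)}=1-1/q$.

Let $(X,Y)$ be a random row, with deficits $D_X$ and $D_Y$. Let $f$ and $g$
be the densities of $X$ and $Y$ with respect to the uniform measure, whose
expectation we write as $\EE$. Independent copies of $X$ and $Y$ differ with
probability $1-\EE[fg]/q$. By data processing,
\[
  I(X;Y)\ge-\ln\Bigl(1-\frac{\EE[fg]}q\Bigr)
  \ge-\ln\Bigl(1-\frac1q\Bigr)-\frac{1-\EE[fg]}{q-1}.
\]
Relative entropy dominates squared Hellinger distance, so
\begin{align*}
  1-\EE[fg]&\le2-2\EE\sqrt{fg}=\EE\bigl(\sqrt f-\sqrt g\bigr)^2\\
  &\le2\EE\bigl(\sqrt f-1\bigr)^2+2\EE\bigl(\sqrt g-1\bigr)^2\\
  &\le2D_X+2D_Y.
\end{align*}
Since $2/(q-1)=1/(2\Delta)$, the claim follows from \eqref{dual}.

Now let $R=R_0^{\otimes k}$. Its density is $p=(1-1/q)^k$, and
Lemma~\ref{lem:dual} gives $\|R\|_{1/(2\Delta)}=p$. Let $Q$ be
$\Delta$-regular of girth at least $2m$, with all tables relabelings of $R$.
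A random relabeling has expected selectivity $p^{|E|}$. Together with
Theorem~\ref{thm:main}, this gives
\[ p^{|E|}\le\max_{\text{relabelings}}t(Q)\le p^{(1-1/m)|E|}. \]

The earlier results do not reach this exponent.
\begin{itemize}
\item By \eqref{ceiling}, stars, bi-stars, and caterpillars give at best the
exponent $|V|-1<(2/\Delta)|E|$. Theorem~\ref{thm:all} already gives
$0.567|E|$ without any girth assumption.
\item By Jensen's inequality, each factor of \eqref{sssz} is at least
$t(K_{2,2},R)^{1/4}=p\,(1+(q-1)^{-3})^{k/4}$. This equals $p^{1-\eta}$,
where $\eta>0$ depends only on $\Delta$ and not on the girth.
\item The normalized second singular value of $R$ is $1/(q-1)$ for all $k$,
so it is not polynomially small in $p$.
\end{itemize}

\subsection{Sparse Tables}

Let $R$ be $d$-regular on domains of size $N>d$, with density $p=d/N$ and
second singular value $\lambda$. Under the uniform measures, the bilinear
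form with kernel $1_R-p$ has norm $\lambda/N$ on $L^2\times L^2$ and norm at
most $1$ on $L^1\times L^1$. The Riesz--Thorin theorem gives
\begin{equation}
  \|R\|_\alpha\le p+(\lambda/N)^{2\alpha}\qquad(0\le\alpha\le1/2).
  \label{spectral}
\end{equation}
In Corollary~\ref{cor:regular}, choose $\alpha$ with
$(\lambda/N)^{2\alpha}=p$ and let $\beta=(1-2\alpha)/(2\Delta-4)$. Then
$(\lambda/N)^{2\beta}=(\lambda/d)^{1/(\Delta-2)}$, so the join size is at
most
\[
  2^{|E|}N^{|V|/m}
  \max\bigl\{N^{|V|}p^{|E|},\,(d\lambda)^{|V|/2}\bigr\}^{1-1/m}.
\]
When $\lambda=O(\sqrt d)$, the second entry of the maximum is $O(d^{3/4})$
per variable. The ceiling \eqref{ceiling} is at least $d$ per variable.

\subsection{The Exponent Cannot Be Increased}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tight}(a)]
Given $c>1$, choose an integer $a$ large and then an integer $b$ much
larger. Then $h\coloneqq\lceil(a+b)/c\rceil$ is at least $3$ and satisfies
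\[ \theta_0\coloneqq\frac{h-1}b+\frac1a<1. \]
Fix $\theta\in(\theta_0,1)$. Bipartite graphs with degree $a$ on one side
and degree $b$ on the other exist with arbitrarily large girth \cite{FLSUW}.
Let $(V,E)$ be one.

For a prime $q$, let every table be the incidence relation $R$ between the
one-dimensional subspaces and the hyperplanes of $\mathbb F_q^h$. The
variables of degree $b$ range over the former. Here $N=\Theta(q^{h-1})$,
$p=\Theta(1/q)$, and $\lambda=q^{(h-2)/2}$. By monotonicity and
\eqref{spectral},
\[ \|R\|_{c/(a+b)}\le\|R\|_{1/h}=O(1/q). \]

Send all $|E|/b$ variables of degree $b$ to one fixed subspace. Send the
other $|E|/a$ variables to arbitrary hyperplanes containing it. This shows
that
\[ t(Q)\ge N^{-|E|/b}p^{|E|/a}=\Omega\bigl(q^{-\theta_0|E|}\bigr). \]
For large $q$, this exceeds $\|R\|_{c/(a+b)}^{\theta|E|}$.
\end{IEEEproof}

\section{Conclusion}

On regular binary tables, better local statistics alone cannot take the
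Shannon linear program past a spanning tree. Inequality \eqref{entropic}
credits every table. It loses a fraction of the exponent that vanishes as
the girth grows, uniformly over all tables.

The examples for Theorem~\ref{thm:tight}(a) have unbalanced degrees, and we
have not determined the best exponent for regular queries. For
$\Delta$-regular bipartite queries of large girth,
Corollary~\ref{cor:regular} reaches $1/(2\Delta-2)$, while random queries
\cite{GSV} and Theorem~\ref{thm:tight}(b) suggest $1/\Delta$. Whether
$t(Q)\le B(1)^{1-o(1)}$ holds for all graph queries as the girth grows is
left open.

\appendices

\section{A Floor for All Admissible Estimators}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tight}(b)]
For each table $e$, consider the vectors $(C(X),(D_v)_{v\in e})$ as $X$
ranges over the random rows of $R_e$. Let $\mathcal K_e$ be their convex
hull, which is compact. Write its points as $(c_e,(d_{e,v})_{v\in e})$. By
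\eqref{dual} and the minimax theorem,
\begin{align}
  -\ln B(1)&=\max_\alpha\min_{\prod_e\mathcal K_e}\sum_e
    \Bigl(c_e+\sum_{v\in e}\alpha_{e,v}d_{e,v}\Bigr)\notag\\
  &=\min_{\prod_e\mathcal K_e}
    \Bigl(\sum_ec_e+\sum_v\max_{e\ni v}d_{e,v}\Bigr). \label{minimax}
\end{align}

Fix a minimizer. Its component in $\mathcal K_e$ is a convex combination of
the vectors of finitely many laws on $R_e$. Split the $k$ coordinates of
$R_e^{\otimes k}$ in these proportions. On each part, prescribe an empirical
distribution on $R_e$ that tends to the corresponding law as $k\to\infty$.
Let $S_{e,v}\subseteq A_v^k$ be the projection onto $v$ of the rows with
these empirical distributions. The standard estimate for the size of a type
class gives
\[ |S_{e,v}|=|A_v|^k\exp(-kd_{e,v}+o(k)). \]
It also shows that $R_e^{\otimes k}$ has density at least
$\exp(-kc_e-o(k))$ in the box $\prod_{v\in e}S_{e,v}$.

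For each $v$, fix a set $S_v\subseteq A_v^k$ of size
$\min_{e\ni v}|S_{e,v}|$. Independently for each pair $(e,v)$, draw a
uniform permutation $\pi_{e,v}$ of $A_v^k$ among those that map $S_v$ into
$S_{e,v}$. Relabel table $e$ so that it contains $a$ exactly when
$(\pi_{e,v}(a_v))_{v\in e}\in R_e^{\otimes k}$.

A fixed tuple in $\prod_vS_v$ is sent to independent uniform points of the
boxes. It therefore lies in the relabeled join with probability at least
$\exp(-k\sum_ec_e-o(k))$. By \eqref{minimax}, the expected selectivity is at
least $B(1)^k\exp(-o(k))$, so some relabeling attains this value.
Admissibility now gives
\[ b(Q)^k\ge b(Q^{\otimes k})\ge B(1)^k\exp(-o(k)). \]
Take $k$th roots and let $k\to\infty$.
\end{IEEEproof}

\end{document}
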